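# Leader Election Requires Log-Degree Time on Regular Graphs: Tight Bounds by Size and Degree in Population Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the logarithmic lower bound of Sudo and Masuzawa for stable leader election extends beyond complete graphs, in terms of size and degree. On every connected $d$-regular graph, every population protocol needs $\Omega(\log d)$ expected parallel time to stabilize. On every connected graph with $n$ agents and average degree $d$, it needs $\Omega(\min\{d^2,\sqrt{nd}\}+d\log 2d)$ expected interactions. These bounds hold even if the protocol is designed for the graph and has arbitrarily many states. Both are optimal for every order of magnitude of $n$ and $d$ (with $d\ge3$ in the regular case). We construct graphs on which they are attained by protocols that know the population size and use a large finite number of states.

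## 1 Introduction

We study population protocols [1] on graphs. Each vertex of a connected graph holds an anonymous automaton, called an *agent*. In each *step*, a uniformly random edge is selected and its two agents update their states. The number of steps per agent is the *parallel time*.

Our problem is stable leader election. All agents start in the same state. They must reach a configuration that has one leader and from which no sequence of interactions changes any output. The graph may help with this task: on a star, one step is enough [6]. We ask how much it can help when its size and degree are prescribed.

### 1.1 Related Work

On the complete graph, Sudo and Masuzawa [2] proved that $\Omega(n\log n)$ steps are necessary, with any number of states and exact knowledge of $n$. They compare the *influencers* of the leader, that is, the agents that may have affected its state, with the *inexperienced* agents, which have not yet interacted. While the second group is larger, it can imitate the first and create another leader. Berenbrink, Giakkoupis and Kling [3] attain this bound in expectation with $O(\log\log n)$ states. Protocols with substantially fewer states are much slower [4, 5].

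The closest work is by Alistarh, Rybicki and Voitovych [6]. They extended the $\Omega(n\log n)$ bound to dense graphs, by unfolding the history of the leader into a tree and embedding this tree among inexperienced agents. They also constructed graph families on which election is as slow as broadcast. Rybicki, Solnerzik and Vacus [7] proved a worst-case lower bound for trees of given diameter. Such results exhibit hard graphs, whereas we seek bounds that hold on *every* graph (Table 1).

For exact majority, $\Omega(n\log n)$ steps are necessary on every regular graph [8]. We show that the corresponding statement for leader election is false.

**Table 1.** Lower bounds for leader election with arbitrarily many states.

| | Connected graphs covered | Expected steps |
|---|---|---|
| [2] | complete | $\Omega(n\log n)$ |
| [6] | dense | $\Omega(n\log n)$ |
| This work | all $d$-regular graphs | $\Omega(n\log d)$ |
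| This work | all graphs of average degree $d$ | $\Omega(\min\{d^2,\sqrt{nd}\}+d\log 2d)$ |

### 1.2 Our Contribution

Consider a connected graph with $n$ agents, $m$ edges, average degree $d=2m/n$ and maximum degree $\Delta$. Theorem 1 shows that every protocol needs

$$
\Omega\Big(\min\{d^2,\sqrt{nd}\}+\frac m\Delta\log 2d\Big)
$$

expected steps. In particular, $\Omega(\log n)$ parallel time is necessary whenever $\Delta=O(d)$ and $d=n^{\Omega(1)}$.

Theorems 2 and 3 give matching examples, with $\Theta(n)$ agents and protocols that know the population size. On the fastest $d$-regular graphs, $d\ge3$, election takes $\Theta(\log d)$ expected parallel time. Thus logarithmic time is necessary on all $d$-regular graphs exactly when $d=n^{\Omega(1)}$. On the fastest graphs of average degree $\Theta(d)$, the expected number of steps is

$$
\begin{cases}
\Theta(d^2) & \text{if } d\le n^{1/3},\\
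\Theta(\sqrt{nd}) & \text{if } n^{1/3}\le d\le n/\log^2 n,\\
\Theta(d\log n) & \text{if } d\ge n/\log^2 n.
\end{cases}
$$

The imitation argument of [2, 6] meets two obstacles on general graphs. If the degree is small, an exceptional agent may have a history too large to imitate, and that agent might be the leader. If the graph is unbalanced, there may be nowhere to imitate: on $K_{d,n}$, the inexperienced agents typically span no edge after $O(d\log d)$ steps.

We overcome both by showing that the influencers of the leaders of two *independent* executions must usually intersect. Disjoint regions of influence also underlie the message lower bound of Kutten et al. [9]. We obtain the statement for arbitrary graphs from the dual BKR inequality of Kahn, Saks and Smyth [10], following the idea of their proof of Rudich's conjecture.

## 2 Preliminaries

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ agents, and let $m,d,\Delta$ be as above. Let $A$ be its adjacency matrix and $\rho=\|A\|$ its spectral norm. We use the standard bounds $d\le\rho\le\min\{\Delta,\sqrt{2m}\}$.

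A *protocol* has a finite state set $Q$, an initial state, a transition function $Q\times Q\to Q\times Q$ applied to an initiator and a responder, and an output function $Q\to\{L,F\}$. All of these may depend on $G$. An agent with output $L$ is a *leader*. A configuration is *safe* if it has exactly one leader and no sequence of interactions along edges of $G$ changes an output. An execution *stabilizes* when it first reaches a safe configuration.

We realize the scheduler in continuous time. Each edge has an independent Poisson clock of rate 1. When it rings, its endpoints interact, and a fair coin assigns their *roles* as initiator and responder. From now on, "time" means this continuous time. The expected number of steps until stabilization is $m$ times the expected time.

An agent $u$ is an *influencer* of $v$ at time $\theta$ if there is a path from $u$ to $v$, possibly of length zero, whose edges ring at increasing times in $[0,\theta]$. We write $I(v)$ for the set of influencers of $v$.

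In a product space, a set $K$ of coordinates *forces* an event at a point $x$ if every point that agrees with $x$ on $K$ belongs to the event.

**Dual BKR inequality** ([10]; see also [11, Theorem 1.5]). *Let $X,X'$ be independent samples from a finite product probability space, and let $\mathcal A,\mathcal B$ be events. The probability that there are disjoint sets $K,K'$ such that $K$ forces $\mathcal A$ at $X$ and $K'$ forces $\mathcal B$ at $X'$ is at most $\Pr(\mathcal A\cap\mathcal B)$.*

## 3 Lower Bound

Fix a graph and a protocol, and put $\varepsilon=10^{-3}$. Call a time $\theta$ *sufficient* if the configuration at time $\theta$ is safe with probability at least $1-\varepsilon$. When that configuration has a unique leader, let $W$ be the set of its influencers. The lower bound will follow from this proposition.

**Proposition 1.** *There is an absolute constant $d_0$ such that none of the following times is sufficient:*

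- *(a) $\theta=\varepsilon/\Delta$;*
- *(b) $\theta=\varepsilon\min\{1/\sqrt{2m},\,d/n\}$, provided $d\ge d_0$;*
- *(c) $\theta=(\ln d)/(20\Delta)$, provided $d\ge d_0$.*

We begin with the intersection property.

**Lemma 1.** *Let $\theta$ be sufficient, and take two independent executions. The probability that both have a unique leader at time $\theta$ and that the influencer sets $W,W'$ of these leaders are disjoint is at most $4\varepsilon$.*

*Proof.* Divide $[0,\theta]$ into $k$ equal slots and put $p=\theta/k$. A *cell* is a pair of an edge and a slot. Give each cell four independent variables: a fair coin and three bits, each bit being 1 with probability $p^{1/3}$. The cell is *active* if all three bits are 1. Order the cells by slot, breaking ties by a fixed order of the edges. Execute the active cells in this order, with the coins choosing the roles.

As $k\to\infty$, this sequence of interactions converges in total variation to the sequence that occurs in $[0,\theta]$. It therefore suffices to prove the bound in this finite product space, up to an error $o(1)$.

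For an agent $v$, scan the cells backwards, starting with the set $I=\{v\}$. *Inspect* a cell if its edge has an endpoint in $I$. If an inspected cell is active, add both endpoints to $I$. At the end, $I=I(v)$. Fix all four variables of each active inspected cell, and any one zero bit of each inactive inspected cell. These values determine the scan and the final state of $v$.

Suppose that the two executions have unique leaders $v,v'$ with $W\cap W'=\emptyset$. A cell inspected in both scans has one endpoint in $W$ and the other in $W'$. It is therefore inactive in both executions. We can choose zero bits at different positions in the two executions, unless the cell has exactly one zero bit in each. The probability that any cell has this property is at most

$$
mk\,(3p^{2/3})^2=o(1).
$$

Apart from this event, "$v$ is a leader" and "$v'$ is a leader" are forced by disjoint sets of coordinates.

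For $S\subseteq V$, apply the dual BKR inequality to the events "$S$ contains a leader" and "$V\setminus S$ contains a leader". Their intersection has probability at most $\varepsilon+o(1)$. Hence

$$
\Pr(\text{both leaders are unique},\ W\cap W'=\emptyset,\ v\in S,\ v'\notin S)\le\varepsilon+o(1).
$$

Now average over a uniformly random $S$. Since $W\cap W'=\emptyset$ implies $v\ne v'$, the last two conditions hold with probability $1/4$. ∎

**Lemma 2.** *Let $\theta$ be sufficient, and let $\mathcal A$ be an event on which the leader at time $\theta$ is unique. Define the matrix $M(x,y)=\Pr(\mathcal A\text{ and }x,y\in W)$. Then*

$$
\Pr(\mathcal A)^2\le4\varepsilon+\|M\|.
$$

*Proof.* Let $q(x)=M(x,x)$. Lemma 1 and a union bound over the common influencer give $\Pr(\mathcal A)^2\le4\varepsilon+\sum_xq(x)^2$. The matrix $M-qq^{\mathsf T}$ is a covariance matrix, so it is positive semidefinite. Thus $\sum_xq(x)^2=\|qq^{\mathsf T}\|\le\|M\|$. ∎

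It follows that a very fast protocol depends on one fixed agent.

**Lemma 3.** *Suppose that $\theta$ is sufficient and $\theta\rho\le\varepsilon$. Then the initial output is $F$, and some agent $z$ satisfies*

$$
\Pr(\text{the configuration at time }\theta\text{ is safe and }z\in W)\ge1-8\varepsilon,
\qquad \theta\deg z\ge\tfrac12 .
$$

*Proof.* The two smallest degrees sum to at most $2d\le2\rho$. With probability at least $1-2\varepsilon$, both corresponding agents are inexperienced at time $\theta$. Since $\theta$ is sufficient, the initial output cannot be $L$.

Apply Lemma 2 to the event that the configuration is safe. Distinct members $x,y$ of $W$ are joined by a path of edges that have rung. A given path of length $\ell$ has this property with probability at most $\theta^\ell$. Hence $M(x,y)\le\sum_{\ell\ge1}\theta^\ell A^\ell(x,y)$ for $x\ne y$. The spectral norm is monotone in the entries of a nonnegative matrix, so

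$$
\|M\|\le\max_xM(x,x)+\frac{\theta\rho}{1-\theta\rho}\le\max_xM(x,x)+2\varepsilon .
$$

Some $z$ therefore has $M(z,z)\ge(1-\varepsilon)^2-6\varepsilon\ge1-8\varepsilon$.

As the initial output is $F$, every influencer of a leader has interacted. This gives $\theta\deg z\ge M(z,z)\ge1/2$. ∎

Next we let a second agent imitate $z$. This agent need not be inexperienced.

**Lemma 4.** *Proposition 1(a) and (b) hold.*

*Proof.* In both cases $\theta\rho\le\varepsilon$. Suppose that $\theta$ is sufficient, and take $z$ from Lemma 3. In case (a), $\theta\deg z\le\varepsilon$, which is a contradiction.

For case (b), assume $d\ge2000$. Let $y$ have the largest degree among the agents other than $z$, and put $D=\deg y$. Then $D\ge d-1$, and $\deg z\ge1/(2\theta)\ge\sqrt{2m}\ge d$. Put $j=\lfloor d/4\rfloor\ge d/8$. For each $x\in\{y,z\}$, we exclude three events concerning $[0,\theta]$.

1. *The agent $x$ has more than $j$ interactions.* This has probability at most $\theta n/j\le8\varepsilon$.

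2. *Some partner of $x$ has more than one interaction.* Count the pairs consisting of an interaction on an edge $xu$ and another interaction of $u$. Their expected number is $\sum_{u\sim x}\theta^2\deg u\le2m\theta^2\le\varepsilon^2$, which bounds the probability.

3. *More than half of the neighbors of $x$ have interacted.* For $x=z$, the expected number of such neighbors is at most $2m\theta\le\varepsilon^2/\theta\le2\varepsilon^2\deg z$. For $x=y$, it is at most
$$
1+\min\{\theta D^2,2m\theta\}\le1+\theta D\sqrt{2m}\le2\varepsilon D .
$$
In both cases the event has probability at most $4\varepsilon$.

We also exclude an interaction between $y$ and $z$, which has probability at most $\theta\le\varepsilon$. With probability at least $1-34\varepsilon>1/2$, none of these events occurs, the configuration is safe, and $z\in W$.

Consider such an outcome. In the graph of edges that have rung, the components of $y$ and $z$ are distinct stars, centered at $y$ and $z$. Each has at most $j$ leaves, possibly none, and each of its edges has rung once. Since $z\in W$, the star of $z$ contains the leader. The star of $y$ contains none.

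For a string $R$ of $j$ roles, let $f(R)$ be the number of leaders in a group of $j+1$ agents, all initially inexperienced, after one of them meets the other $j$ in turn with roles $R$. Let $R_x$ list the first $j$ roles of $x$ in the entire infinite execution. Both $R_y$ and $R_z$ are uniformly distributed.

In the outcome under consideration, each $x\in\{y,z\}$ has at least $j$ inexperienced neighbors at time $\theta$. Separately for each $x$, we may therefore continue from that configuration and complete its star to $j$ leaves, using the remaining roles of $R_x$. By safety, no output changes. Thus $f(R_z)=1$ and $f(R_y)=0$.

So a uniform string $R$ satisfies each of $f(R)=1$ and $f(R)=0$ with probability greater than $1/2$, which is impossible. ∎

For part (c), we unfold histories into trees, as in [6]. Start with $\sigma_v=1$ for every $v$. When $u$ and $v$ interact, replace both $\sigma_u$ and $\sigma_v$ by their sum.

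**Observation 1.** *We have $|I(v)|\le\sigma_v$. The current state of $v$ can be produced at the root of some tree of $\sigma_v$ inexperienced agents, by interactions along the edges of that tree.*

Both statements follow by induction. For the second, take disjoint trees that produce the states of the two participants, join their roots, and let the roots interact.

**Lemma 5.** *For every agent $x$, at every time $\theta$,*

$$
\sum_v\mathbf E\big[\mathbf 1_{x\in I(v)}\,\sigma_v^2\big]\le e^{7\Delta\theta}.
$$

*Proof.* Let $\mu(t)=\max_v\mathbf E[\sigma_v(t)^2]$. This is finite, because a step at most doubles the largest $\sigma_v$. By the Cauchy–Schwarz inequality,

$$
\frac{\mathrm d}{\mathrm dt}\mathbf E[\sigma_v^2]=\sum_{u\sim v}\mathbf E[\sigma_u^2+2\sigma_u\sigma_v]\le3\Delta\mu(t).
$$

By Grönwall's inequality, $\mu$ grows by a factor of at most $e^{3\Delta t}$ over an interval of length $t$. Inserting a prescribed interaction at a prescribed time multiplies $\mu$ by at most 4. With $\ell$ inserted interactions, we therefore have $\mu(\theta)\le4^\ell e^{3\Delta\theta}$.

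Bound $\mathbf 1_{x\in I(v)}$ by the number of time-ordered sequences of rings along paths from $x$ to $v$. We use the Mecke formula [12]: the expected sum of a nonnegative quantity over tuples of distinct Poisson points equals the integral, over all tuples, of its expectation with those points inserted. At most $\Delta^\ell$ paths of length $\ell$ start at $x$, and the ordered times have volume $\theta^\ell/\ell!$. The sum in the lemma is thus at most

$$
\sum_{\ell\ge0}\frac{(\Delta\theta)^\ell}{\ell!}\,4^\ell e^{3\Delta\theta}=e^{7\Delta\theta}.\qquad∎
$$

**Lemma 6.** *Proposition 1(c) holds.*

*Proof.* Suppose that $\theta=(\ln d)/(20\Delta)$ is sufficient. Let $\mathcal A$ be the event that the configuration is safe and its leader $v$ has $\sigma_v>\sqrt d$. On this event, $|W|\le\sigma_v^2/\sqrt d$. By Lemma 5, every row sum of the matrix $M$ in Lemma 2 is at most

$$
e^{7\Delta\theta}/\sqrt d=d^{-3/20}.
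$$

Since $M$ is symmetric and nonnegative, the same bound holds for $\|M\|$. Lemma 2 gives $\Pr(\mathcal A)\le1/4$ for large $d$.

Let $Z$ count the edges whose endpoints are both inexperienced. Then $\mathbf E[Z]\ge me^{-2\Delta\theta}=md^{-1/10}$. The variable $Z$ is a function of $m$ independent indicators, which record the edges that have rung. Each indicator has variance at most $\theta$, and flipping it changes $Z$ by at most $2\Delta$. The Efron–Stein inequality gives $\mathbf{Var}[Z]\le4m\theta\Delta^2$. Since $\Delta/m\le2/d$,

$$
\frac{\mathbf{Var}[Z]}{\mathbf E[Z]^2}\le d^{-4/5}\ln d .
$$

For large $d$, Chebyshev's inequality gives $Z\ge nd^{9/10}/4\ge n\sqrt d$ with probability at least $3/4$.

With positive probability, then, the configuration is safe, its leader has $\sigma_v\le\sqrt d$, and $Z\ge n\sqrt d$. In the subgraph of inexperienced agents, repeatedly delete vertices of degree less than $\sqrt d$. Fewer than $n\sqrt d$ edges are lost, so a nonempty subgraph of minimum degree at least $\sqrt d$ remains. The tree of Observation 1 embeds greedily in this subgraph.

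Hence some inexperienced agent can be driven to the state of the leader. If the initial output is $F$, this contradicts safety. If it is $L$, there are already several leaders, which also contradicts safety. ∎

This proves Proposition 1.

**Theorem 1.** *On every connected graph with $n\ge2$ agents, every protocol needs*

$$
\Omega\Big(\min\{d^2,\sqrt{nd}\}+\frac m\Delta\log2d\Big)
$$

*expected steps to stabilize, where the implied constant is absolute. The second term is $\Omega(d\log2d)$ on every graph and $\Omega(n\log2d)$ on every regular graph.*

*Proof.* If $\theta$ is not sufficient, the expected number of steps is at least $\varepsilon m\theta$. For $d\ge d_0$, parts (b) and (c) of Proposition 1 give the two terms. For $d<d_0$, part (a) gives $\Omega(m/\Delta)$, which is enough because $m/\Delta\ge1$. Finally, $m/\Delta\ge d/2$ always holds, and $m/\Delta=n/2$ on regular graphs. ∎

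## 4 Matching Upper Bounds

Our fast protocols fail with small probability. We first remove such failures by the familiar device of a slow backup.

**Lemma 7.** *Let $G$ be a connected graph with $n$ agents. Suppose that a protocol $P$ stabilizes on $G$ after $T$ steps and at time $\tau$, where both may be infinite. There is a protocol $P'$ that stabilizes with probability 1 on every connected graph with $n$ agents, and whose expected number of steps on $G$ is at most*

$$
\mathbf E[\min\{T,n^3\}]+O(n^9)\Pr(T>n^3).
$$

*If $\Pr(\tau>n)=O(n^{-9})$, this is at most $m\,\mathbf E[\min\{\tau,n\}]+O(1)$.*

*Proof.* Run $P$, and also give each agent a token of weight 1. If both participants of an interaction have tokens, these merge at the initiator and their weights add. If only one has a token, it passes the token to the other.

The token of weight $n$ first makes $n^3$ moves. It then permanently freezes the output of each new agent it visits, and counts these agents. It freezes an agent at $L$ if no agent has yet been frozen at $L$, and the agent either is a leader of $P$ or is the last unfrozen agent. It freezes all other agents at $F$. Unfrozen agents use their output in $P$.

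Once all agents are frozen, the configuration is safe. If $T\le n^3$, nobody is frozen at step $T$, and all later freezing agrees with $P$ under every schedule. In this case $P'$ is safe at step $T$.

It remains to bound the running time of the backup from any reachable configuration. By the commute-time identity, a symmetric Markov chain with $k$ states, whose possible moves have probability at least $1/m$, hits any reachable state within $mk^2$ expected steps. Until the next merge, the positions of two chosen tokens follow such a chain with $k\le n^2$. They become adjacent within $mn^4$ expected steps, and then merge in the next step with probability $1/m$. Each merge therefore takes $O(n^8)$ expected steps. The final token needs $O(mn^3)$ expected steps to make its initial moves and visit every agent. The total is $O(n^9)$.

For the last claim, the number of steps by time $n$ is Poisson with mean at most $n^3/2$. Hence $\Pr(T>n^3)\le\Pr(\tau>n)+e^{-\Omega(n^3)}$. Moreover, optional stopping gives $\mathbf E[\min\{T,n^3\}]\le m\,\mathbf E[\min\{\tau,n\}]+n^3\Pr(\tau>n)$. ∎

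In the rest of this section, $d<n$ are positive integer parameters, and our graphs have $\Theta(n)$ agents. We may assume that $n$ is large, since the backup handles bounded $n$.

### 4.1 General Graphs

**Lemma 8.** *For $d\le n^{1/3}$, there is a connected graph with $\Theta(n)$ agents and minimum and average degree $\Theta(d)$ on which some protocol stabilizes in $O(d^2)$ expected steps.*

*Proof.* Join an agent $z$ to all agents of $\lceil n/d\rceil$ disjoint copies of $K_d$. Every agent counts, up to $d+1$, the partners that were inexperienced when it met them. It outputs $L$ when its count is $d+1$. All agents other than $z$ have degree $d$ and can never do so. Hence the configuration is safe as soon as $z$ outputs $L$.

During the first $|V|/4$ steps, at least half of the agents are inexperienced. Since $m\le|V|d$, each of these steps pairs $z$ with an inexperienced agent with conditional probability at least $1/(3d)$. Thus $\mathbf E[\min\{T,|V|/4\}]=O(d^2)$, and a Chernoff bound gives $\Pr(T>|V|/4)\le e^{-\Omega(n^{2/3})}$. Apply Lemma 7. ∎

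For larger $d$, we cannot afford to wait for $d+1$ partners. Instead we build two regions in which agents compare their interaction rates. One region contains a jump in rate by a factor of 16. The other contains two consecutive jumps by a factor of 4. Each region produces a mark that the other is very unlikely to produce, and only one agent can read both marks.

**Lemma 9.** *For $n^{1/3}<d<n$, there is a connected graph with $\Theta(n)$ agents and minimum and average degree $\Theta(d)$ on which some protocol stabilizes in $O(\sqrt{nd}+d\log n)$ expected steps.*

*Proof.* **The graph.** Let $N=10^4n$. The graph is bipartite. One side consists of *hubs*: five classes $H_1,\dots,H_5$ of $d$ agents each, and one more agent $z$. The other side consists of *carriers*. Each group of carriers is completely joined to the hubs listed below.

| Group | Size | Adjacent hubs |
|---|---|---|
| $X$ | $N$ | $H_1,H_2,z$ |
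| $Y$ | $N$ | $H_3,H_4,z$ |
| $Z$ | $N$ | $H_4,H_5$ |
| padding | $14N$ | $H_2,z$ |
| padding | $N$ | $H_2$ |
| padding | $3N$ | $H_3$ |
| padding | $14N$ | $H_4$ |
| padding | $63N$ | $H_5$ |

The graph is connected, it has $\Theta(nd)$ edges, and every carrier has degree between $d$ and $3d$. The *speed* of a hub is its degree divided by $N$. The speeds of $H_1,\dots,H_5$ are $1,16,4,16,64$, and $z$ has speed 16.

**The protocol.** For a large absolute constant $C$, put

$$
J=\big\lceil\max\{\sqrt{N/d},\,C\ln N\}\big\rceil,\qquad
\theta=J/N,\qquad t^*=J/(6d)\ge1666\,\theta .
$$

Each agent counts its interactions up to $1000J$. It is *young* while its counter is below $J$, and *old* afterwards. It also keeps a set of flags and a set of stamps, both initially empty. A *stamp* consists of a counter value and a set of flags.

When an old agent with counter $c$ meets a young agent, it reads all stamps of the young agent. It permanently sets

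- flag $\alpha$ if some stamp has value greater than $8c$;
- flag $\beta$ if some stamp has value greater than $2c$;
- flag $\gamma$ if some stamp has value greater than $2c$ and carries $\beta$.

It then gives the young agent a stamp with value $c$ and its own current flags. Stamps are never removed, and all other interactions only advance counters. An agent outputs $L$ once it has read both a stamp carrying $\alpha$ and a stamp carrying $\gamma$.

**Safety.** Let $\mathcal E$ be the event that both of the following hold:

- at every time $t\le1001\theta$, every hub of speed $s$ has had $sNt\pm J/10$ interactions;
- every carrier is still young at time $t^*$.

A carrier has at most $J/2$ interactions in expectation by time $t^*$. Chernoff bounds and Doob's maximal inequality give $\Pr(\mathcal E)\ge1-O(n)e^{-\Omega(J)}$. Assume $\mathcal E$.

Until time $1001\theta$, only hubs read or write stamps. By that time all hub counters equal $1000J$. Afterwards, under *every* schedule, carriers meet only old agents, so they never read or write. Also, no new flag is set, because no stamp has value above $1000J$.

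Suppose that a hub of speed $s$, with counter $J\le c<1000J$, reads at time $t$ a stamp written by a hub of speed $s'$. The value of the stamp is at most

$$
s'Nt+J/10\le(1.1\,s'/s+0.1)\,c .
$$

Thus setting $\beta$ or $\gamma$ requires $s'>s$, and setting $\alpha$ requires $s'>4s$. The two hubs must also share a carrier. By the table, only hubs in $H_1$ can set $\alpha$, and only hubs in $H_1\cup H_3\cup H_4$ can set $\beta$. Consequently, only hubs in $H_3$ can set $\gamma$.

The only hub that shares a carrier with $H_1$ and also shares one with $H_3$ is $z$. Hence, from time $1001\theta$ on, the configuration is safe as soon as $z$ outputs $L$.

**Progress.** During $[10\theta,15\theta]$, a hub of speed $s$ has a counter between $9.9sJ$ and $15.1sJ$. For stamps written and read in this interval, a speed ratio of 4 therefore gives a value above $2c$, and a ratio of 16 gives a value above $8c$.

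Divide the interval into five windows of length $\theta$. Consider the two chains

$$
H_2\to X\to H_1\to X,\qquad
H_5\to Z\to H_4\to Y\to H_3\to Y .
$$

In each chain, begin by selecting the whole first class. At the $i$-th arrow, select the agents of the next group that meet, during window $i$, an agent selected at the preceding stage. Let $X'$ and $Y'$ be the final selected sets. On $\mathcal E$, every member of $X'$ holds a stamp with $\alpha$, and every member of $Y'$ holds a stamp with $\gamma$.

We estimate the selected sets without conditioning on $\mathcal E$. Put $\lambda=N\min\{1,d\theta\}=\min\{N,dJ\}$. Then $\lambda\ge d$ and $\lambda\theta\ge1$. Given the preceding set, agents are selected independently. A set of $\Omega(d)$ hubs selects each carrier with probability $\Omega(\min\{1,d\theta\})$. A set of $\Omega(\lambda)$ carriers selects each hub with probability $1-e^{-\Omega(\lambda\theta)}=\Omega(1)$. Chernoff bounds give $|X'|,|Y'|=\Omega(\lambda)$, except with probability $e^{-\Omega(d)}$.

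Given these sizes, after time $15\theta$ the agent $z$ meets each of $X'$ and $Y'$ at rate $\Omega(\lambda)$. The expected wait for both meetings is $O(1/\lambda)=O(\theta)$. Since $\lambda(t^*-15\theta)\ge J/12$, both occur by time $t^*$ except with probability $2e^{-\Omega(J)}$. On $\mathcal E$, the carriers are then still young, so $z$ becomes the leader.

For large $C$, all failure probabilities sum to $O(n^{-9})$. As $t^*\le|V|$, we obtain $\Pr(\tau>|V|)=O(n^{-9})$ and $\mathbf E[\min\{\tau,|V|\}]=O(\theta)$. Lemma 7 gives $O(m\theta)=O(dJ)=O(\sqrt{nd}+d\log n)$ expected steps. ∎

Lemmas 8 and 9 together give the following.

**Theorem 2.** *For all integers $1\le d<n$, there is a connected graph with $\Theta(n)$ agents and minimum and average degree $\Theta(d)$ on which some protocol, depending on $n$ and $d$, stabilizes in $O(\min\{d^2,\sqrt{nd}\}+d\log2d)$ expected steps.*

### 4.2 Regular Graphs

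In a regular graph, all agents interact at the same rate. We instead use a certificate that can be obtained only in a small part of the graph.

**Theorem 3.** *For all integers $3\le d<n$, there is a connected $d$-regular graph with $\Theta(n)$ agents on which some protocol, depending on $n$ and $d$, stabilizes in $O(n\log d)$ expected steps.*

*Proof.* **The graph.** Write $d=3s+r$ with $r\in\{0,1,2\}$. Start with the cubic prism on $\mathbb Z_{20}\times\{0,1\}$, where $(i,b)$ is adjacent to $(i\pm1,b)$ and $(i,1-b)$. Replace each vertex by a *block* of $s$ agents and each edge by $K_{s,s}$. Take $r+1$ copies of the result, and join corresponding agents of different copies. This $d$-regular graph on $\Theta(d)$ agents is the *core*.

In the first copy, delete one edge between blocks $(10,0)$ and $(10,1)$. Connect its endpoints through a chain of $\lceil n/d\rceil$ *beads*. Each bead is $K_{d+1}$ minus an edge, and it is attached by its two vertices of degree $d-1$. The resulting graph is connected and $d$-regular. Exactly two edges leave each bead.

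**The protocol.** As in [6], agents generate names from their roles. The *name* of an agent is the binary string of its roles so far, truncated at length $\ell=\lceil12\log_2n\rceil$. Two names are *incomparable* if neither is a prefix of the other. In that case, the one with a 1 at the first difference *beats* the other. Incomparable names necessarily belong to different agents.

Each agent stores *reports*, which are sequences of at most $|V|$ names. Initially it has only the empty report. When $v$ meets $u$, it copies each report of $u$ of length less than $|V|$, appends the name of $u$, and stores the result. An agent is *certified* if it holds three sets of reports such that

- each set mentions $d+2$ pairwise incomparable names, and
- any two names mentioned in different sets are incomparable.

Each agent also has a *list* of names, initially empty. Interacting agents both take the union of their lists. After this, a certified agent whose list is empty becomes a *candidate* permanently. At the end of each of its interactions, a candidate adds its current name to its list. An agent outputs $L$ if it is a candidate and no name in its list beats its own.

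**Only core agents can be certified.** Suppose that an agent in a bead is certified. Each of its reports records a walk that leads to it. The bead has $d+1$ agents, so each of the three sets records a walk that visits the outside. The last outside agent on such a walk is one of the two outside neighbors of the bead. Hence two of the sets mention names of the same agent, which is a contradiction. This argument applies to every schedule.

**Communication in the core.** In the first copy, let $U_1,U_2,U_3$ be the unions of the blocks along the three paths

$$
(1,0),\dots,(7,0);\qquad(-1,0),\dots,(-7,0);\qquad(0,1),\dots,(6,1).
$$

These sets are disjoint, and each has $7s\ge d+2$ agents. Fix an agent $v$ in block $(0,0)$ of that copy. It has $s$ neighbors in each $U_i$.

Let $U$ be the core or one of the $U_i$. We claim that, in an interval of suitable length $O((\log d)/d)$, with probability at least $1/4$ every agent of $U$ influences every other through interactions inside $U$. Call this an *exchange* in $U$.

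In $K_{s,s}$, a set of $k\le s$ agents has at least $sk/2$ outgoing edges. A message therefore covers $K_{s,s}$ in expected time $O(\log(2s)/s)$. Passing from a fully informed block to another copy takes expected time $O(1/s)$. A constant number of these stages covers $U$, without using the $K_{s,s}$ from which an edge was deleted. By Markov's inequality, a fixed agent reaches all of $U$ in time $O((\log d)/d)$ with probability at least $1/2$. By time reversal, it hears from all of $U$ in the same time with the same probability. Hearing from everyone and then reaching everyone proves the claim.

**Stabilization.** First wait until the names of the core agents are pairwise incomparable. Fix two agents and $j\le\ell$, and condition on the sequence of edges that ring. If their $i$-th interactions coincide, their $i$-th roles differ. Otherwise, the later of these two interactions uses a coin that does not affect the first $i-1$ roles of either agent. Thus their first $j$ roles agree with probability at most $2^{-j}$.

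An agent has fewer than $j$ interactions by time $8j/d$ with probability at most $2^{-j}$. The wait therefore exceeds $8j/d$ with probability $O(d^22^{-j})$. Truncated at $8\ell/d$, it has mean $O((\log d)/d)$, and it exceeds $8\ell/d$ with probability $O(n^{-10})$.

After this wait, consider the following sequence of events.

1. An exchange occurs in each $U_i$, and then $v$ meets a member of each $U_i$. Now $v$ is certified, using the reports that traveled inside the three sets. Its list is therefore nonempty.
2. An exchange occurs in the core. Now every core agent has a nonempty list, so no new candidate can ever appear.
3. Another exchange occurs in the core. One candidate has a name that beats those of all other candidates, and now all of them have received it.

The resulting configuration is safe. Beaten candidates stay beaten, and no past or future name of a candidate can beat the winner.

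From any starting time, this sequence occurs within time $O((\log d)/d)$ with constant probability, independently in disjoint intervals. Hence $\mathbf E[\min\{\tau,|V|\}]=O((\log d)/d)$ and $\Pr(\tau>|V|)=O(n^{-10})$. Since $m=\Theta(nd)$, Lemma 7 completes the proof. ∎

## 5 Conclusion

The logarithm in the bound of Sudo and Masuzawa survives on every connected regular graph as a logarithm of the degree, and for $d\ge3$ no stronger bound holds for all such graphs. For arbitrary connected graphs, the best lower bound in terms of the orders of magnitude of the size and the average degree is $\Theta(\min\{d^2,\sqrt{nd}\}+d\log2d)$ steps.

Our lower bounds concern expected stabilization time. We do not claim that they hold with probability $1-o(1)$, as the bound for complete graphs does. We have also not tried to minimize the number of states in the matching protocols.
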